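# Testing for Equal Variances in Normal Mixtures of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** A univariate normal mixture can be fitted with a common variance or with one variance per component. The chi-square test between the two models presumes that the order is known. If the equal-variance model may have up to $p$ components, several of them can combine to imitate a wider one. We determine how good this imitation can be. Let $\gamma=1-\sigma_{\min}^2/\sigma_{\max}^2$. Every fixed finite mixture with $\gamma>0$ lies at Hellinger distance $\exp\{-p\operatorname{arcsech}\gamma+O(\sqrt p)\}$ from the equal-variance model. For alternatives with at most a fixed number $q$ of components, weights bounded below and bounded standardized means, the minimax detection boundary is
$$\gamma=\operatorname{sech}\frac{\{1+o(1)\}\log n}{2(p+q-1)}.$$
This holds when $p\to\infty$ with $\log p=o(\log n)$, and for fixed $p$ if the lower bound on the weights is small enough. The boundary is attained by an invariant test whose level is guaranteed at every sample size. The same analysis gives the exact exponential rate at which $p$-point inputs approach the capacity of the Gaussian channel at a fixed signal-to-noise ratio.

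*Key words and phrases:* Detection boundary, Gauss quadrature, homoscedasticity, penalized likelihood, total positivity.

## 1. Introduction

Normal mixtures are a standard model for populations made up of several groups. One of the first decisions in using them is whether the groups share a variance. This decision affects the number of groups reported, the rule for classifying observations, and whether the likelihood is bounded.

Let $\phi_v$ be the $N(0,v)$ density, with $\phi=\phi_1$ and with $\phi_0$ read as a point mass. A finite mixing distribution $G$ gives the density
$$f_G(x)=\sum_j\pi_j\phi_{\sigma_j^2}(x-\theta_j)$$
and the distribution $P_G$. We measure the inequality of its variances by
$$\gamma(G)=1-\sigma_{\min}^2/\sigma_{\max}^2 .$$
Let $\mathcal H_p$ consist of the mixtures with at most $p$ components and a common variance. Their weights, means and common variance are unrestricted. Given a random sample $X_1,\dots,X_n$ from $f_G$, we wish to test whether $G\in\mathcal H_p$.

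Chen, Tan and Zhang (2008) proved that a penalty on the variances makes maximum likelihood consistent, even when too many components are fitted. They also tested for equal variances in gene expression data, referring a penalized likelihood ratio to a chi-square distribution. Lo (2008) studied a likelihood ratio test of the same hypothesis. Unlike consistency, the chi-square theory relies on a known order. When the order is unknown, a wide component can be replaced by a cluster of narrow ones. It is then unclear how much evidence about the variances a sample can contain.

Two lines of work bear on this question. The first concerns estimation at a fixed order. Hardt and Price (2015) treated two components, and Wu and Yang (2020) treated a common unknown variance. Nguyen, Le, Rinaldo and Ho (2026) fitted $k$ components to a mixture of $k_0$. On compact parameter sets, they estimated the distribution of the variances at rate $n^{-1/\{2(k_0+k-1)\}}$. The exponent in the sufficiency half of our Theorem 1 is therefore already in their work. A matching lower bound for testing requires a least favourable pair in which one member has equal variances.

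The second line concerns approximation by location mixtures of growing order with a known variance. Wu and Verdú (2010) showed that Gauss quadrature approximates a wider normal density exponentially well. Ma, Wu and Yang (2024) found the order needed for a given accuracy up to constant factors. Such a factor changes the required sample size by a power, so it does not locate a detection boundary. To our knowledge, the exact exponent has not been determined even for a single normal target.

In this paper we find that exponent for every finite mixture with unequal variances, with the common variance of the approximation left free. Each further component reduces the Hellinger distance, in geometric mean, by the factor
$$\rho=\frac{\gamma}{1+\sqrt{1-\gamma^2}}=e^{-\operatorname{arcsech}\gamma}.\tag{1.1}$$
We then obtain the boundary displayed in the abstract, under the restrictions stated there. The main idea is to hide a rapidly oscillating perturbation inside a true component. This does not increase the number of times the mixture can cross a null density. Hence, on one of the oscillations, the two original densities must already differ by at least the size of the perturbation.

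Section 2 contains five lemmas. Section 3 derives the detection boundary. Section 4 treats a penalized likelihood ratio test and gives examples, and Section 5 lists the remaining limitations.

## 2. Technical Lemmas

Throughout this section, $G$ has at most $q$ components, each of weight at least $w$, and its means differ by at most $M\sigma_{\max}$. The mixture $H\in\mathcal H_p$ has common variance $v$. We put
$$m=p+q-1 .$$
With suprema taken over all intervals $I$, define
$$D(G,H)=\sup_I|P_G(I)-P_H(I)|,\qquad d(G,H)=\sup_I\big|P_G(I)^{1/2}-P_H(I)^{1/2}\big|,$$
and let $h(G,H)=\|f_G^{1/2}-f_H^{1/2}\|_2$. These distances are invariant under changes of location and scale, and $D/2\le d\le h$.

For a finite signed measure or integrable function $\nu$, let $N(\nu)$ be the least number of disjoint intervals such that $\nu\le0$ on their union and $\nu\ge0$ off it. The intervals may be unbounded or single points. Counting crossings by alternately adding atoms and smoothing is a device of Kalai, Moitra and Valiant (2010). We use it in the following form.

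**Lemma 1.**

1. *Convolution with $\phi_t$ does not increase $N$. Adding a point mass of either sign increases $N$ by at most one.*
2. *Let $B$ be continuous and integrable, with strict signs $-,+,\dots,-$ on intervals $I_0<I_1<\dots<I_{2m}$. If $N(f_G-f_H+B)\le m$ or $N(f_H-f_G+B)\le m$, then for some $i$,*
$$|P_G(I_i)-P_H(I_i)|\ge\int_{I_i}|B| .$$

*Proof.* 1. The normal kernel is totally positive. Convolution with it does not increase the number of sign changes, and preserves the order of the signs when that number is unchanged (Karlin, 1968, Chapter 5, Theorem 3.1). Now $N\le m$ means that there are either fewer than $2m$ sign changes, or exactly $2m$ beginning with $+$. This property is therefore preserved. A point mass can at worst create one new interval or split an old one.

2. Consider the first case, the other being symmetric. If each $I_i$ contained a point where $f_G-f_H+B$ has the strict sign of $B$, then $N$ would be at least $m+1$. Thus $\operatorname{sgn}(B)(f_H-f_G)\ge|B|$ throughout some $I_i$. Integration gives the claim. □

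We next diagonalize the convolution. Let $\psi_k$ be the orthonormal Hermite functions, so that $\psi_k''=(z^2-2k-1)\psi_k$. They satisfy $|\psi_k|\le1$ (Indritz, 1961). Mehler's formula states that, for $0<t<1$,
$$\sum_{k\ge0}t^k\psi_k(y)\psi_k(z)=\frac1{\sqrt{\pi(1-t^2)}}\exp\Big\{-\frac{(1+t^2)(y^2+z^2)-4tyz}{2(1-t^2)}\Big\}.\tag{2.1}$$
For $0<\gamma<1$, take $\rho$ from (1.1) and put
$$\kappa=\frac{1+\rho}{1-\rho}=\sqrt{\frac{1+\gamma}{1-\gamma}},\quad a^2=\frac\kappa2,\quad b^2=\frac1{\gamma\sqrt{1-\gamma^2}},\quad A^2=\sqrt{\frac\pi2}\;\frac{\kappa^2+1}{\kappa+1}.$$
Then
$$\kappa a^2=\frac1{1-\gamma}-\frac12,\qquad \kappa b^2=\frac1{1-\gamma}+\frac1\gamma,\qquad \frac{2ab\sqrt\rho}{1-\rho}=\frac1{1-\gamma}.$$
Consequently (2.1), with $t=\sqrt\rho$, becomes
$$\frac{\phi_{1-\gamma}(x-\theta)}{\sqrt{\phi(x)}}=A\,e^{\theta^2/(2\gamma)}\sum_{k\ge0}\rho^{k/2}\psi_k(ax)\psi_k(b\theta).\tag{2.2}$$
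Both the lower and the upper bounds come from this identity. We begin with null variances smaller than the largest true variance.

**Lemma 2.** *Let $0<\gamma<1$ and $v\le(1-\gamma)\sigma_{\max}^2$. Put $\xi^2=(8m+2)/\kappa$. There is an absolute constant $c>0$ such that, with $\Lambda=cw\kappa^{-1/2}m^{-3/4}\rho^m$,*
$$D(G,H)\ge\Lambda e^{-\xi^2/4},\qquad d(G,H)\ge\Lambda e^{-M\xi/2}.$$

*Proof.* Standardize so that a widest component is $N(0,1)$. Let $g(\theta)=-w\phi_\gamma(\theta)\psi_{2m}(b\theta)$ and $B=g*\phi_{1-\gamma}$. By (2.2) and orthogonality,
$$B(x)=-w(8\pi)^{-1/4}\Big(\frac{2\kappa}{\kappa+1}\Big)^{1/2}\rho^m\sqrt{\phi(x)}\,\psi_{2m}(ax).\tag{2.3}$$

Since $|g|\le w\phi_\gamma$ and $v\le1-\gamma$, the sum of $B$ and the terms of $f_G$ with $\sigma_j^2\ge v$ equals $\nu*\phi_v$ for some measure $\nu\ge0$. Subtracting the atoms of $H$ from $\nu$ gives a measure with $N\le p$. Now carry out the convolution with $\phi_v$ in stages. Insert each remaining atom $\pi_j\delta_{\theta_j}$ when the variance still to be added equals $\sigma_j^2$. There are at most $q-1$ such atoms, so Lemma 1 gives
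$$N(f_G-f_H+B)\le m .$$

Write $\psi=\psi_{2m}$ and $u=\sqrt{4m+1}$. The function $\psi$ has $2m+1$ intervals of constant sign and is positive on the outer two. Let $z_i$ maximize $|\psi|$ on the $i$th interval. We have $|z_i|<u$, because $|\psi|$ is convex and tends to zero outside $(-u,u)$. The differential equation shows that $\psi^2+\psi'^2/(u^2-z^2)$ increases with $|z|$ on $(-u,u)$. Hence
$$\psi(z_i)^2\ge\psi(0)^2=\pi^{-1/2}4^{-m}\binom{2m}{m}\ge\frac1{2\sqrt{\pi m}}.$$
On the $i$th interval, $|\psi|''\ge-u^2|\psi(z_i)|$. Thus $\psi$ keeps its sign, and $|\psi|\ge|\psi(z_i)|/2$, within distance $1/u$ of $z_i$.

Apply Lemma 1 to $I_i=\{x:|ax-z_i|\le1/u\}$, and let $I$ be the interval it provides. Put $x_0=\min_I|x|$. Then $x_0\le u/a=\xi$, and $x^2-x_0^2\le4/a^2\le8$ on $I$. By (2.3), for a small enough $c$,
$$|P_G(I)-P_H(I)|\ge\beta:=\int_I|B|\ge3\Lambda e^{-x_0^2/4}.$$
This proves the bound on $D$.

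Since $|B|\le w\phi\le f_G$, we have $\beta\le P_G(I)$. It follows that $d(G,H)\ge\beta/\{3P_G(I)^{1/2}\}$. Finally,
$$P_G(I)\le\exp\{-(x_0-M)_+^2/2\}\le\exp(-x_0^2/2+Mx_0),$$
which gives the bound on $d$. □

The next lemma covers null variances larger than the smallest true variance.

**Lemma 3.** *Let $0<\Delta<1$ and $\sigma_{\min}^2\le(1-\Delta)v$. There are positive constants $c_w$ and $C_w$, depending only on $w$, such that*
$$D(G,H)\ge\exp(-C_w/\Delta)\qquad\text{and}\qquad D(G,H)\ge(c_w\Delta)^m .$$

*Proof.* Place a narrowest component at the origin.

For the first bound, scale so that $v=1$. Let $\tau$ be the triangular density on $[-L,L]$, where $L=6/(w\sqrt\Delta)$. Its Fourier transform $k$ is nonnegative, with $k(0)=1$ and $\int k=2\pi/L$. The function
$$T(x)=\int\exp(itx+\sigma_{\min}^2t^2/2)\,\tau(t)\,dt$$
satisfies $T*\phi_{\sigma_{\min}^2}=k$. Therefore $E_GT\ge w$, while $E_HT\le(2\pi\Delta)^{-1/2}\int k<w/2$. Integration by parts gives $w/2\le D(G,H)\|T'\|_1$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
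$$\|T'\|_1\le\sqrt\pi\,\|(1+x^2)^{1/2}T'\|_2\le Ce^{L^2}.$$
The first bound follows.

For the second bound, scale so that $\sigma_{\min}=1$. Then $v-1\ge\Delta$. Write $f_G-f_H=\nu*\phi$ by subtracting one from every variance. The measure $\nu$ is built from at most $m+1$ atoms by alternate insertion and convolution, in decreasing order of variance. According to the sign of the first atom, $N(\nu)\le m$ or $N(-\nu)\le m$.

Put $u=w^2\Delta/16$. For $0<t\le u$ and $|x|\le\sqrt t$,
$$\nu*\phi_t(x)\ge w\phi_t(x)-(2\pi\Delta)^{-1/2}\ge(2\pi\Delta)^{-1/2}.\tag{2.4}$$
We shall place the perturbation in this region. Let $T_m$ be the Chebyshev polynomial, let $\delta=u/(2m)$, and define
$$z(x)=1-\frac2u\big(1-e^{-\delta x^2/2}\big),\qquad g(x)=e^{-(1+m\delta)x^2/2}\,T_m(z(x)).$$
As a polynomial in $e^{-\delta x^2/2}$, the last factor has leading coefficient $2^{m-1}(2/u)^m$ and all its roots in $(0,1)$. Hence
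$$g=\sum_{i=0}^m b_i\phi_{1-t_i},\qquad \frac1{1-t_i}=1+(m+i)\delta,\qquad \sum_i|b_i|\le2(8/u)^m,$$
where $u/3\le t_0<\dots<t_m\le u$.

The extrema of $T_m$ give $2m+1$ points in $|x|\le\sqrt{5m}$ at which $g$ alternates in sign and $|g|\ge e^{-3m}$. On $|x|\le3\sqrt m$ we have $|z|\le6$ and $|z'|\le3$. Thus $|g'|\le C_0^m$ there, for an absolute constant $C_0\ge1$. Put $\ell=e^{-3m}C_0^{-m}/4$. Within distance $2\ell$ of each alternation point, $g$ keeps its sign and $|g|\ge e^{-3m}/2$.

Let $\omega$ be the uniform density on $[-\ell\sqrt u,\ell\sqrt u]$, and let $|\epsilon|=\ell w(u/8)^m/12$. Convolve $\nu$ with $\phi$ in stages, adding $\epsilon b_i\omega$ when the accumulated variance reaches $t_i$. At every stage, the total effect of the additions is bounded pointwise by
$$|\epsilon|\,\|\omega\|_\infty\sum_i|b_i|\le\frac1{3\sqrt\Delta}<(2\pi\Delta)^{-1/2}.$$
By (2.4), no addition changes a sign anywhere. The bound on $N(\nu)$ or $N(-\nu)$ therefore passes to the final function $f_G-f_H+\epsilon\,\omega*g$, for either sign of $\epsilon$.

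Choose the sign of $\epsilon$ required by part 2 of Lemma 1, and use the intervals of radius $\ell$ about the alternation points. This gives $D(G,H)\ge\ell|\epsilon|e^{-3m}\ge(c_w\Delta)^m$. □

We turn to upper bounds, and write $\|g\|_*^2=\int g^2/\phi$. Rescaled Gauss–Hermite rules were used for Gaussian kernels by Karvonen, Oates and Girolami (2021). Here (2.2) dictates the appropriate tilt.

**Lemma 4.** *Let $0<\gamma<1$. Suppose that a widest component of $G$ is $N(0,1)$ and that $\sigma_{\min}^2\ge1-\gamma$. Write $f_G=P*\phi_{1-\gamma}$, where $P=\sum_j\pi_jN(\theta_j,\sigma_j^2-1+\gamma)$. There is a positive measure $Q$ on $p$ points such that*
$$\int e^{\zeta\theta^2}dQ\le\int e^{\zeta\theta^2}dP\qquad(\zeta\ge0),\tag{2.5}$$
*and, for every $0<\epsilon\le1/(2\kappa)$,*
$$\|f_G-Q*\phi_{1-\gamma}\|_*\le\frac2\epsilon\,\rho^p\exp\Big(3p\epsilon+\frac{M^2}{2\gamma\epsilon}\Big).\tag{2.6}$$
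*Moreover, $\inf_{H\in\mathcal H_p}h(G,H)$ is at most $2w^{-1/2}$ times the right side of (2.6).*

*Proof.* Put $\beta=(b^2-1/\gamma)/2>0$. Define $Q$ by requiring $e^{-\beta\theta^2}Q$ to be the $p$-point Gauss rule for $e^{-\beta\theta^2}P$. This rule has positive weights and is exact for polynomials of degree below $2p$. The function $e^{(\zeta+\beta)\theta^2}$ has a positive derivative of order $2p$, so it dominates its Hermite interpolant at the nodes. This proves (2.5).

For $k<2p$, the $k$th term of (2.2) is $e^{-\beta\theta^2}$ times a polynomial in $\theta$ of degree $k$. It therefore has the same integral under $P$ and $Q$. Let $r_\theta(x)$ be the sum of the remaining terms.

Put $t=(1-\epsilon)/(1+\epsilon)$. Then $t\ge\rho$, $t^{-1}\le e^{3\epsilon}$ and $1-t^2\ge\epsilon$. Also $A^2/a\le\sqrt{\pi\kappa}$ and $b^2\ge1/\gamma$. Using (2.1) on the diagonal,
$$\|r_\theta\|_2^2\le\frac{A^2}{a}e^{\theta^2/\gamma}\Big(\frac\rho t\Big)^{2p}\frac{e^{-\epsilon b^2\theta^2}}{\sqrt{\pi(1-t^2)}}\le\frac1\epsilon\,\rho^{2p}e^{6p\epsilon}e^{(1-\epsilon)\theta^2/\gamma}.$$
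The components of $P$ have variances at most $\gamma$ and means in $[-M,M]$. Thus
$$\int e^{(1-\epsilon)\theta^2/(2\gamma)}dP\le\epsilon^{-1/2}e^{M^2/(2\gamma\epsilon)}.$$
Minkowski's inequality and (2.5) now give (2.6).

Since $f_G\ge w\phi$, we have $\|\sqrt{f_G}-\sqrt g\|_2\le w^{-1/2}\|f_G-g\|_*$ for every $g\ge0$. Normalizing $g$ to have integral one at most doubles the left side. This proves the last claim. □

For fixed $p$, the difference between the exponents $p$ and $m$ matters. The last lemma shows that $m$ can be attained.

**Lemma 5.** *Fix $p\ge1$ and $q\ge2$. There is a constant $w_0(p,q)>0$ with the following property. For all small $\lambda>0$ there exist $H_\lambda\in\mathcal H_p$ and a $q$-component mixture $G_\lambda$, with weights at least $w_0$, means $O(\lambda)$ and $\sigma_{\max}\ge1$, such that*
$$\gamma(G_\lambda)\ge\lambda^2/2,\qquad h(G_\lambda,H_\lambda)=O(\lambda^{2m}).$$

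*Proof.* Define polynomials $e_k$ by $\sum_ke_k(\theta,s)t^k/k!=\exp(\theta t+st^2/2)$. Then $\mathrm{He}_k(y)=e_k(y,-1)$ is the monic Hermite polynomial. Given $s_1,\dots,s_j<0$, consider
$$F_\lambda(x)=\phi_{1+\lambda^2}(x)+\sum_{l=1}^jc_l\,\phi_{1+\lambda^2s_l}(x-\lambda\mu_l)-\sum_{i=1}^pa_i\,\phi(x-\lambda\theta_i).$$
Let $z$ collect the $K=2(p+j)$ variables $a_i,\theta_i,c_l,\mu_l$. We have $\int\mathrm{He}_kF_\lambda=\lambda^k\Phi_k(z)$, where
$$\Phi_k(z)=e_k(0,1)+\sum_lc_le_k(\mu_l,s_l)-\sum_ia_i\theta_i^k .$$
We claim that, for every $j$ and suitable $s_l$, the system $\Phi_0=\dots=\Phi_{K-1}=0$ has a solution with all $a_i,c_l>0$ and a nonsingular Jacobian.

For $j=0$, take the Gauss–Hermite rule. Up to nonzero column factors, its Jacobian is a confluent Vandermonde matrix.

Suppose that $z_0$ is such a solution for $j$. By Lemma 1, $N(F_\lambda)\le p+j$, so $F_\lambda$ changes sign at most $K$ times. It is not identically zero, since its first term dominates the tails. A polynomial of degree at most $K$ with the same signs has a positive integral against $F_\lambda$. Hence $\Phi_K(z_0)\ne0$.

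Add a component with $(c,\mu,s)=(\epsilon^K\chi,\;y/\epsilon,\;-\epsilon^{-2})$. For $\epsilon>0$, the enlarged system is equivalent to
$$\Phi_k(z)+\epsilon^{K-k}\chi\,\mathrm{He}_k(y)=0\quad(0\le k\le K),\qquad \epsilon\,\Phi_{K+1}(z)+\chi\,\mathrm{He}_{K+1}(y)=0 .$$
At $\epsilon=0$ it is solved by $z=z_0$, any zero $y$ of $\mathrm{He}_{K+1}$, and $\chi=-\Phi_K(z_0)/\mathrm{He}_K(y)$. By interlacing, $\mathrm{He}_K$ alternates in sign at these zeros, so we can arrange that $\chi>0$.

The Jacobian in $(z,\chi,y)$ is block triangular there. Its new block has determinant $\chi\,\mathrm{He}_K(y)\mathrm{He}_{K+1}'(y)\ne0$. The implicit function theorem gives a solution of the required kind for a small $\epsilon>0$. This proves the claim.

Take $j=q-1$, so that $K=2m$. Divide $F_\lambda$ by $\sum_ia_i=1+\sum_lc_l$. The positive and negative terms then define $G_\lambda$ and $H_\lambda$, whose weights do not depend on $\lambda$. Also $\gamma(G_\lambda)\ge1-(1+\lambda^2)^{-1}\ge\lambda^2/2$. For small $\lambda$, Parseval's identity gives the convergent series
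$$\|F_\lambda\|_*^2=\sum_{k\ge2m}\lambda^{2k}\Phi_k^2/k!=O(\lambda^{4m}).$$
Since $f_{G_\lambda}$ exceeds a fixed multiple of $\phi$, the bound on $h$ follows. □

## 3. The Detection Boundary

### 3.1 The alternatives and the test

Fix $q\ge2$, $0<w\le1/2$ and $0<M\le\infty$. Let $\mathcal A(\gamma)$ be the set of mixtures $G$ that satisfy:

- **C1.** There are at most $q$ components, each of weight at least $w$.
- **C2.** The means differ by at most $M\sigma_{\max}$.
- **C3.** $\gamma(G)\ge\gamma$.

Condition C1 prevents the inequality of variances from resting on a component that is never observed. Condition C2 is void when $M=\infty$. The means need not be separated.

A sequence of tests *detects* $\mathcal A(\gamma_n)$ if its power tends to one uniformly over that class. The class is *undetectable* if there are $G_n\in\mathcal A(\gamma_n)$ and $H_n\in\mathcal H_p$ with $nh^2(G_n,H_n)\to0$. The two sample distributions are within $\sqrt n\,h(G_n,H_n)$ in total variation. In that case, the power of any test at $G_n$ exceeds its size by at most $o(1)$.

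Our test inverts a distribution-free confidence set, as in Donoho (1988). Let $P_n$ be the empirical distribution, and extend $D$ and $d$ to it in the obvious way. Under $P_G$, the laws of $D(P_n,G)$ and $d(P_n,G)$ do not depend on $G$. Let $D_{n,\alpha}$ and $d_{n,\alpha}$ be their $1-\alpha/2$ quantiles. The *interval test* rejects unless some $H\in\mathcal H_p$ satisfies
$$D(P_n,H)\le D_{n,\alpha}\qquad\text{and}\qquad d(P_n,H)\le d_{n,\alpha}.$$
Its size is at most $\alpha$ for every $n$ and $p$. It is location and scale invariant, and it does not use $q$, $w$ or $M$.

Kolmogorov's theorem gives $D(P_n,G)=O_P(n^{-1/2})$. We also have $d(P_n,G)=O_P\{(\log n/n)^{1/2}\}$. To see this, apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $i/n$ quantiles. Any other interval lies between two of these whose probabilities differ by at most $2/n$.

By the triangle inequality, the power at fixed $\alpha\in(0,1)$ tends to one uniformly over any class on which
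$$\sqrt n\inf_{H\in\mathcal H_p}D(G,H)\to\infty\qquad\text{or}\qquad\sqrt{n/\log n}\inf_{H\in\mathcal H_p}d(G,H)\to\infty\tag{3.1}$$
uniformly.

We shall repeatedly use the following dichotomy. If $0<\gamma'<\gamma\le\gamma(G)$, then every $v>0$ satisfies
$$v\le(1-\gamma')\sigma_{\max}^2\qquad\text{or}\qquad\sigma_{\min}^2\le(1-\Delta)v,\quad \Delta=\frac{\gamma-\gamma'}{1-\gamma'}.\tag{3.2}$$
Lemma 2 applies with $\gamma'$ in the first case, and Lemma 3 applies in the second.

### 3.2 The boundary when $p$ is fixed

**Theorem 1.** *Fix $p\ge1$, and let $m=p+q-1$. The value $M=\infty$ is allowed.*

1. *If $n^{1/(2m)}\gamma_n\to\infty$, the interval test detects $\mathcal A(\gamma_n)$.*
2. *If $n^{1/(2m)}\gamma_n\to0$ and $w\le w_0(p,q)$, then $\mathcal A(\gamma_n)$ is undetectable.*

*Proof.* Use (3.2) with $\gamma=\gamma_n$ and $\gamma'=\gamma_n/2$. In Lemma 2 we then have $1\le\kappa\le\sqrt3$ and $\rho\ge\gamma_n/4$. In Lemma 3 we have $\Delta\ge\gamma_n/2$. In both cases $D(G,H)\ge c(m,w)\gamma_n^m$, so (3.1) holds.

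For part 2, take $\lambda^2=2\gamma_n$ in Lemma 5. Then $G_\lambda\in\mathcal A(\gamma_n)$ for large $n$, and $nh^2(G_\lambda,H_\lambda)=O(n\gamma_n^{2m})\to0$. □

### 3.3 A fixed alternative when $p\to\infty$

As $p$ grows, the weights, means and intermediate variances of the alternative drop out of the leading term.

**Theorem 2.** *Let $G$ be any finite normal mixture with unequal variances, and put $\eta=\operatorname{arcsech}\gamma(G)$. As $p\to\infty$,*
$$\inf_{H\in\mathcal H_p}h(G,H)=\exp\{-\eta p+O(\sqrt p)\}.$$
*The same holds with $d$ in place of $h$. The implied constants depend on $G$.*

*Proof.* Choose $q$, $w$ and a finite $M$ to fit $G$, and let $\gamma=\gamma(G)$. Lemma 4 with $\epsilon=1/(2\kappa\sqrt p)$ gives the upper bound on $h$.

For the lower bound, use (3.2) with $\gamma'=\gamma-p^{-1/2}$. Since $\operatorname{arcsech}\gamma'=\eta+O(p^{-1/2})$ and $\xi=O(\sqrt p)$, Lemma 2 gives $d\ge\exp\{-\eta p-O(\sqrt p)\}$. In the other case $\Delta\ge p^{-1/2}$, and Lemma 3 gives $2d\ge\exp(-C_w\sqrt p)$. As $d\le h$, both claims follow. □

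**Corollary 1.** *For $G$ as in Theorem 2, there is a constant $C=C(G)$ with the following property. If*
$$p\le\frac{\log n}{2\eta}-C\sqrt{\log n},$$
*the power of the interval test at $G$ tends to one. If*
$$p\ge\frac{\log n}{2\eta}+C\sqrt{\log n},$$
*the power at $G$ of any test of $\mathcal H_p$ exceeds its size by at most $o(1)$.*

*Proof.* The classes $\mathcal H_p$ increase with $p$, so it suffices to apply Theorem 2 at the two displayed values, rounded to integers. For large $C$, the first gives (3.1) and the second gives $n\inf_Hh^2(G,H)\to0$. □

### 3.4 The boundary when $p$ may grow with $n$

We now let both the order and the alternative vary. For $t>0$, put
$$\gamma_n(t)=\operatorname{sech}\frac{t\log n}{2(p+q-1)} .$$

**Theorem 3.** *Let $p=p_n$ satisfy $\log p=o(\log n)$, and fix $0<\epsilon<1$.*

1. *If $M<\infty$, or if $p=o(\log n)$, the interval test detects $\mathcal A(\gamma_n(1-\epsilon))$.*
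2. *If $p\to\infty$, or if $p$ is fixed and $w\le w_0(p,q)$, then $\mathcal A(\gamma_n(1+\epsilon))$ is undetectable.*

*Proof.* Write $\eta_n=(\log n)/(2m)$. When $\gamma=\operatorname{sech}\eta$, we have $\rho=e^{-\eta}$ and $\kappa=\coth(\eta/2)$. Hence
$$\max(1,2/\eta)\le\kappa\le1+2/\eta .\tag{3.3}$$
For part 1, by (3.1) it is enough to show that, for large $n$,
$$d^2(G,H)\ge n^{-1+\epsilon/3}\quad\text{for all }G\in\mathcal A(\gamma_n(1-\epsilon)),\ H\in\mathcal H_p .\tag{3.4}$$
Use (3.2) with $\gamma=\gamma_n(1-\epsilon)$ and $\gamma'=\gamma_n(1-\epsilon/2)$.

*Step 1.* Suppose that $v\le(1-\gamma')\sigma_{\max}^2$. By (3.3), the quantities in Lemma 2 satisfy
$$\rho^{2m}=n^{-1+\epsilon/2},\qquad \kappa=O(m)=n^{o(1)},\qquad \xi^2\le\min(10m,\,3\log n).$$
If $M<\infty$, then $M\xi=o(\log n)$. If $p=o(\log n)$, then $\xi^2=o(\log n)$. One of the two bounds in Lemma 2 therefore gives $d^2\ge n^{-1+\epsilon/2-o(1)}$.

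*Step 2.* Suppose that $\sigma_{\min}^2\le(1-\Delta)v$. By passing to subsequences, we may assume that $\eta_n$ is bounded or tends to infinity.

The ratio $1-\Delta=(1-\gamma)/(1-\gamma')$ is a continuous function of $\eta_n>0$ and is less than one. Its limit at zero is $\{(1-\epsilon)/(1-\epsilon/2)\}^2<1$. Thus, if $\eta_n$ is bounded, $\Delta$ is bounded away from zero. By the first bound in Lemma 3, so is $d$.

If $\eta_n\to\infty$, then $m=o(\log n)$, and eventually $\Delta\ge\gamma/2\ge e^{-(1-\epsilon)\eta_n}/2$. The second bound in Lemma 3 gives $d^2\ge n^{-1+\epsilon-o(1)}$. This proves (3.4).

*Step 3.* For fixed $p$, part 2 follows from Theorem 1, because $\gamma_n(1+\epsilon)\le2n^{-(1+\epsilon)/(2m)}$.

If $p\to\infty$, take $\gamma=\gamma_n(1+\epsilon)$ and $f_G=(\phi+\phi_{1-\gamma})/2$. Apply Lemma 4 with $M=0$ and with its parameter $\epsilon$ equal to $1/(2\kappa p)$. It gives $H\in\mathcal H_p$ with $h(G,H)\le C\kappa p\rho^p$. By (3.3),
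$$nh^2(G,H)\le n^{1-(1+\epsilon)p/m+o(1)}\to0,$$
since $p/m\to1$. □

## 4. The Likelihood Ratio Test and Examples

### 4.1 The penalized likelihood ratio test

Let $l_n$ be the log-likelihood and let $S=n^{-1}\sum_i(X_i-\bar X)^2$. For mixtures with $q$ components, zero weights allowed, define
$$pl_n(G)=l_n(G)-\frac1n\sum_{j=1}^q\Big(\frac S{\sigma_j^2}+\log\frac{\sigma_j^2}S\Big),\qquad R_n=2\Big\{\sup_Gpl_n(G)-\sup_{H\in\mathcal H_p}l_n(H)\Big\}.$$
The penalty has the form of P0 in Chen, Tan and Zhang (2008). We use the ordinary sample variance and leave the null likelihood unpenalized. With a slowly growing critical value, this statistic also reaches the boundary.

**Theorem 4.** *Let $\log p=o(\log n)$, $M<\infty$ and $0<\epsilon<1$, and reject when $R_n>(\log n)^2$. The size over $\mathcal H_p$ tends to zero. The power tends to one uniformly over those $G\in\mathcal A(\gamma_n(1-\epsilon))$ for which $\sigma_{\max}^2/\sigma_{\min}^2\le n$.*

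*Proof.* Consider the mixtures with $k\le n$ components, means in $[-n,n]$ and standard deviations in $[n^{-4},2n]$. On $[-n,n]$, the derivatives of each component log-density with respect to its parameters are bounded by a power of $n$. Round these parameters to a fine polynomial grid. Round the weights up to multiples of $n^{-3}$, and renormalize. We obtain a net of at most $n^{Ck}$ mixtures such that each original density is at most $e^{1/n}$ times a net density on $[-n,n]$. The rounding preserves equality of variances.

*Size.* Let the true mixture be $H\in\mathcal H_p$, scaled so that $v=1$. Let $L$ be the sample range, so that $L^2/(2n)\le S\le L^2$. The function $pl_n$ has a maximizer whose means lie within the range of the data. With $z_{ij}$ denoting the fitted membership probabilities, its variances satisfy
$$\sigma_j^2=\frac{2S/n+\sum_iz_{ij}(X_i-\theta_j)^2}{2/n+\sum_iz_{ij}}\in\Big[\frac{L^2}{2n^3},\,L^2\Big].$$
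After the two extreme observations are mapped to 0 and 1, the net with $k=q$ therefore covers this maximizer.

For each ordered pair $(i,j)$, transform every net density by the affine map that sends $0,1$ to $X_i,X_j$. For each resulting density $g$, the product $\prod_{l\ne i,j}g(X_l)/f_H(X_l)$ has expectation one. With probability at least $1-1/n$, all these products are at most $n^{Cq+3}$.

It remains to bound the two omitted factors for the extreme pair. With probability at least $1-1/n$, we have $L\ge|X_1-X_2|\ge1/n$, and then $g\le n^5$. Also
$$P\{\min_if_H(X_i)<n^{-4}\}\le n^{-1}\int\sqrt{f_H}\le C\sqrt p/n\to0 .$$
The penalty only lowers the likelihood. Hence $R_n\le C'\log n$ with probability tending to one, uniformly in $H$.

*Power.* Standardize a widest component of $G$ to $N(0,1)$, so that $f_G\le\sqrt n$. With probability tending to one uniformly, the sample lies in $[-n,n]$, all its spacings exceed $n^{-3}$, and $S\le M^2+2$.

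Since $n>p$, the null likelihood then has a maximizer, with means within the range of the data and variance $n^{-1}\sum_{i,j}z_{ij}(X_i-\theta_j)^2$. Two observations share a nearest mean, so this variance lies in $[n^{-7}/4,4n^2]$. The equal-variance part of the net with $k=p$ covers the maximizer.

Put $\delta^2=n^{-1+\epsilon/3}$. By (3.4), each member $H$ of that part has $h(G,H)\ge\delta$. Markov's inequality for the square root of the likelihood ratio gives
$$P_G\{l_n(H)-l_n(G)\ge-n\delta^2/2\}\le e^{n\delta^2/4}(1-\delta^2/2)^n\le e^{-n\delta^2/4}.$$
Because $p\log n=o(n\delta^2)$, a union bound covers all these members. The penalty at $G$ is bounded on the event above. Thus $R_n\ge n^{\epsilon/3}-O(1)$ with probability tending to one, uniformly in $G$. □

### 4.2 Numerical values of the boundary

*Example 1.* For a variance ratio of 2, we have $\gamma=1/2$ and $\rho=2-\sqrt3$. By Theorem 2, each further component allowed under the null multiplies the necessary sample size by $\rho^{-2}\approx13.9$, in geometric mean as $p\to\infty$. For a variance ratio of 9, we have $\rho=8/(9+\sqrt{17})$, and the factor is about $2.7$.

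*Example 2.* The gene expression analysis of Chen, Tan and Zhang (2008) has $p=q=2$. Regular asymptotics at a fixed pair of distinct means detect variance differences of order $n^{-1/2}$. By Theorem 1, the order that can be guaranteed without separation of the means is $n^{-1/6}$, and for small $w$ no test improves on it.

### 4.3 The Gaussian channel

Let $C_p$ be the supremum of the mutual information between $\Theta$ and $\Theta+Z$. Here $Z$ is an independent standard normal variable, $\Theta$ takes at most $p$ values, and $E\Theta^2\le s$. Without the restriction to $p$ values, the capacity is $C_\infty=\frac12\log(1+s)$. The gap $C_\infty-C_p$ was studied by Wu and Verdú (2010) and Ma, Wu and Yang (2024).

**Corollary 2.** *Fix $s>0$, and let $\rho=s/(1+s+\sqrt{1+2s})$. There are positive constants $c_s$ and $c_s'$ such that, for all $p\ge1$,*
$$c_s\,p^{-3/2}\rho^{2p}\le C_\infty-C_p\le c_s'\,p^2\rho^{2p}.$$
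*In particular, $-p^{-1}\log(C_\infty-C_p)\to2\operatorname{arccosh}(1+1/s)$.*

*Proof.* Put $\gamma=s/(1+s)$, so that $\rho$ agrees with (1.1). Rescale the channel to have noise variance $1-\gamma$ and power bound $\gamma$. An admissible input with output density $g$ falls short of $C_\infty$ by
$$\int g\log(g/\phi)+\frac12\Big(1-\int x^2g\Big).$$
The second term is nonnegative. The first lies between $\|\sqrt g-\sqrt\phi\|_2^2$ and $\|g-\phi\|_*^2$. Lemma 2, with $f_G=\phi$, $q=w=1$ and $M=0$, gives the lower bound.

Lemma 4 with $\epsilon=1/(2\kappa p)$ gives $Q$ with $\|Q*\phi_{1-\gamma}-\phi\|_*=O(p\rho^p)$. By the Cauchy–Schwarz inequality, the mass and second moment of $Q$ differ from $1$ and $\gamma$ by $O(p\rho^p)$. For large $p$, multiplying and dilating $Q$ by factors $1+O(p\rho^p)$ makes both exact.

Both $\phi_{1-\gamma}(\cdot-\theta)$ and its derivative in $\theta$ have $\|\cdot\|_*$-norm at most
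$$C(1+|\theta|)\exp\Big\{\frac{\theta^2}{2(1+\gamma)}\Big\}.$$
By (2.5), $\int e^{\zeta\theta^2}dQ$ is bounded uniformly in $p$ for each $0\le\zeta<1/(2\gamma)$. The adjustment therefore changes the output density by $O(p\rho^p)$ in norm. This proves the upper bound for large $p$, and enlarging $c_s'$ covers the rest. □

## 5. Concluding Remarks

Evidence against a common variance in a normal mixture is always relative to a bound on the order. A given mixture with unequal variances can be told apart from equal-variance mixtures of order up to about $\log n/\{2\operatorname{arcsech}\gamma(G)\}$, and no further. Without a bound on the order, Theorem 2 implies that no test has power above its size at any finite mixture.

Some cases remain open. We have kept the order $q$ of the alternative fixed. For fixed $p$, the matching lower bound is proved only when $w\le w_0(p,q)$. When $p$ is at least of order $\log n$, the sharp boundary uses the bound on the means, and distant components that cover the tails of the widest one may change it. Both tests involve a search over $\mathcal H_p$, whose computational cost we have not studied. Finally, sign counting and Gauss quadrature are univariate tools, so the exact exponent for covariance matrices will need a different argument.
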